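# Latency-Response Theory without Localization: Proving Posterior Normality via Global Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Latency-Response Theory (LaRT) model of Xu, Liu, Wang and Gu (2025) measures the ability and speed of a large language model from its answers and the lengths of its chains of thought. The main theorem behind its interval estimates says that the posterior of these two traits is asymptotically normal. Arguments for such theorems normally treat a neighborhood of the true value and its complement separately. We give a short, self-contained proof that needs no such localization. Once right and wrong answers both occur in positive proportion, the probit log-likelihood has curvature of full order on the whole real line. Elementary variance bounds and one Taylor expansion then give the theorem. The proof uses fewer assumptions than the original and bounds the expected total variation error by $O(J^{-1/2})$ for a test of $J$ items. We also give a direct proof of the identifiability theorem for LaRT.

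## 1 Introduction

Rankings of large language models (LLMs) rest on finitely many benchmark questions, so they need a measure of uncertainty. Item Response Theory (IRT) supplies one through the posterior distribution of a latent ability. Xu et al. (2025) add a second signal, the length of the chain of thought (CoT), which takes the place of response time in the hierarchical model of van der Linden (2007). They prove two theorems about the resulting LaRT model. The first is identifiability of the population parameters. The second is asymptotic posterior normality (APN) of the latent traits. It accounts for most of their mathematical work and is our main subject.

APN in IRT goes back to Chang and Stout (1993), and Kornely and Kateri (2022) treat several traits. The proof for LaRT follows that line. It passes through five lemmas, which cover a strong law for likelihood ratios, its uniform version, consistency, a local expansion, and the near and far parts of the posterior integral. Several estimates are imported from Kornely and Kateri (2022). Cui and Xu (2026) study the harder problem in which the item parameters are also estimated.

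Concavity is known to shorten such arguments (Hjort and Pollard, 1993; Miller, 2021; Brunel, 2026), and it gives the simplest earlier route that we know. One proves that the rescaled log-likelihood approaches a quadratic uniformly on compact sets, extends a bound to the tails by concavity, and estimates the integrals inside and outside a large ball. This is still a localization argument. For LaRT it also needs adapting: Brunel's theorem concerns identically distributed data, whereas here the items differ and their average information need not converge.

We make three contributions. *First*, we prove APN for LaRT using only inequalities that hold on the entire parameter space. The proof has no uniform convergence lemma, covering argument, posterior tail estimate or splitting of integrals. *Second*, the same proof gives a finite-sample bound in total variation and shows that the assumptions on the CoT parameters can be dropped. *Third*, we read identifiability directly from the first two moments of the data.

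Two ingredients have close precedents. Chak, Rico and Zanella (2026) showed that probit regression likelihoods, unlike logistic ones, can be strongly log-concave without any penalty. Our Lemma 2 is an elementary one-dimensional instance of that phenomenon. Helin and Kretschmann (2022) bound the error of a Laplace approximation by comparing unnormalized densities, assuming a global quadratic lower bound and bounded third derivatives. We use the same comparison, without their division into close and far ranges. What we add is the observation that these ideas together replace the whole localization argument for LaRT, including consistency and the passage from observed to Fisher information. Both ingredients are proved below in the form we need.

Section 2 recalls the model, Section 3 states the results, and Section 4 discusses their scope. Appendix A proves identifiability and Appendix B proves APN.

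## 2 Latency-Response Theory Model (LaRT)

### 2.1 Notation

The standard normal density and distribution function are $\phi$ and $\Phi$. The Euclidean norm is $|\cdot|$. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. For positive definite $Q$ we put $\|v\|_Q^2=v^\top Qv$. Both theorems concern the data of a single LLM, so no LLM index is needed.

### 2.2 The LaRT Framework

An LLM has traits $\xi=(\theta,\tau)^\top$, its ability and its speed. On item $j$ it produces a score $R_j\in\{0,1\}$ and a CoT length $T_j>0$. Given $\xi$, all these variables are independent. The model and prior are

$$
R_j\sim\mathrm{Bernoulli}\big(\Phi(a_j\theta+b_j)\big),\qquad
\log T_j\sim N(\omega_j-\varphi_j\tau,\lambda_j),\qquad
\xi\sim N(0,\Sigma),\quad \Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
$$

Throughout, $\lambda_j>0$ and $|\rho|<1$. The population parameters are $\Omega=(a,b,\omega,\varphi,\lambda,\rho)$.

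## 3 Theoretical Results

Theorems 1 and 2 carry the same numbers as in Xu et al. (2025).

### 3.1 Identifiability

Changing the sign of $(a,\rho)$, or of $(\varphi,\rho)$, leaves the law of the data unchanged. As in the original proof, the sign convention must therefore apply to both of the parameter values being compared.

**Definition 1.** A parameter $\Omega$ is *oriented* if $\sum_j a_j>0$ and $\sum_j\varphi_j>0$. LaRT is *identifiable* at an oriented $\Omega$ if no other oriented parameter gives the same marginal law of $(R_j,T_j)_{j\le J}$.

**Theorem 1.** *LaRT is identifiable at every oriented $\Omega$ for which $a$ and $\varphi$ each have at least three nonzero entries.*

The original proof characterizes all observationally equivalent parameters, following Fang et al. (2021), and then applies results of Anderson and Rubin (1956). The proof in Appendix A keeps the tetrachoric correlations and finishes with the triad formula of one-factor analysis (Spearman, 1927). It shortens a classical argument, and we claim no new idea for it.

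### 3.2 Asymptotic Posterior Normality

Now fix $\Omega$ and write $u_j=u_j(\theta)=a_j\theta+b_j$. After $J$ items, the posterior density on $\mathbb R^2$ is proportional to $e^{-V}$, where

$$
V(\xi)=-\sum_{j=1}^J\log\Phi\big((2R_j-1)u_j\big)+\sum_{j=1}^J\frac{(\log T_j-\omega_j+\varphi_j\tau)^2}{2\lambda_j}+\frac12\xi^\top\Sigma^{-1}\xi .
$$

Let $\tilde\xi_J=(\tilde\theta_J,\tilde\tau_J)^\top$ be the posterior mode, and set

$$
A_J=\sum_{j=1}^Ja_j^2,\qquad D_J=\sum_{j=1}^J\frac{\varphi_j^2}{\lambda_j},\qquad
I_J(\theta)=\sum_{j=1}^J\frac{a_j^2\phi(u_j)^2}{\Phi(u_j)\Phi(-u_j)} .
$$

The posterior Fisher information is

$$
\tilde{\mathcal I}_J(\xi)=\mathbb E_\xi\nabla^2V(\xi)=\Sigma^{-1}+\operatorname{diag}\big(I_J(\theta),D_J\big). \tag{1}
$$

With $z$ standard normal in $\mathbb R^2$, define

$$
d_J=\sup_{B\ \mathrm{Borel}}\Big|P\Big(\tilde{\mathcal I}_J(\tilde\xi_J)^{1/2}(\xi-\tilde\xi_J)\in B\ \Big|\ (R_j,T_j)_{j\le J}\Big)-P(z\in B)\Big| .
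$$

This is the total variation distance between the posterior and $N\big(\tilde\xi_J,\tilde{\mathcal I}_J(\tilde\xi_J)^{-1}\big)$. The three regularity assumptions of Xu et al. (2025) are recalled in Appendix B.1.

**Theorem 2.** *Let the data be generated with traits $\xi_0=(\theta_0,\tau_0)^\top\in\mathbb R^2$, and let Assumptions 1–3 hold. Then $\mathbb E_{\xi_0}d_J=O(J^{-1/2})$, so $d_J\to0$ in $P_{\xi_0}$-probability. If $\xi_0$ is instead drawn from any probability distribution $\mathcal G$ on $\mathbb R^2$, then $d_J\to0$ in probability under the joint law.*

This contains the original statement, which asserts convergence for each fixed $B$ and takes $\mathcal G$ absolutely continuous. It follows from a bound for a single test length.

**Proposition 1.** *Suppose that $A_J>0$, and that $|a_j|\le M$ and $|a_j\theta_0+b_j|\le M$ for all $j\le J$. Then, for a constant $C$ depending only on $M$,*

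$$
\mathbb E_{\xi_0}d_J\le C\sqrt{\frac{2+\xi_0^\top\Sigma^{-1}\xi_0}{A_J}} .
$$

In particular, APN holds whenever $(a_j)$ and $(b_j)$ are bounded and $\sum_ja_j^2=\infty$, whatever the CoT parameters are.

The proof rests on one fact. Take $a_j\ge0$. A right answer contributes curvature of order $a_j^2$ at every $\theta\le\theta_0$, and a wrong answer does so at every $\theta\ge\theta_0$. A response pattern with enough of each therefore has curvature of order $A_J$ everywhere. This single bound locates the mode and also dominates the posterior by a Gaussian.

## 4 Discussion

The proof uses the probit link through the quadratic growth of $-\log\Phi$ in its left tail. For the logistic link the curvature vanishes in both tails and Lemma 2 fails. The general results cited in Section 1 thus cover models that our argument does not. Like the original theorem, ours treats the item parameters as known.

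Because Proposition 1 allows any $D_J$, it also covers tests whose CoT lengths carry little information. Taking a Schur complement in (1) shows that the marginal precision of $\theta$ in the normal approximation is

$$
I_J(\tilde\theta_J)+\frac{1+D_J}{1+(1-\rho^2)D_J}.
$$

The second term equals the IRT value $1$ at $D_J=0$. As $D_J\to\infty$ it tends to $1/(1-\rho^2)$, the value reported by Xu et al. (2025).

## Appendix A. Proof of Identifiability

Put $\alpha_j=a_j/\sqrt{1+a_j^2}$ and $\beta_j=b_j/\sqrt{1+a_j^2}$. With independent standard normal errors $\varepsilon_j$, we may write $R_j=\mathbf 1\{\eta_j\le\beta_j\}$, where $\eta_j=(\varepsilon_j-a_j\theta)/\sqrt{1+a_j^2}$. The $\eta_j$ are standard normal and jointly Gaussian with the $\log T_k$.

Let $F(x,y;r)$ be the standard bivariate normal distribution function with correlation $r$. Then

$$
\begin{aligned}
&\mathbb ER_j=\Phi(\beta_j), &&\mathbb ER_jR_k=F(\beta_j,\beta_k;\alpha_j\alpha_k)\quad(j\ne k),\\
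&\mathbb E\log T_j=\omega_j, &&\operatorname{Cov}(\log T_j,\log T_k)=\varphi_j\varphi_k+\lambda_j\mathbf 1\{j=k\}.
\end{aligned}
$$

For $|r|<1$, the derivative $\partial F/\partial r$ equals the bivariate normal density at $(x,y)$ (Plackett, 1954), so $F$ is strictly increasing in $r$. The law of the data therefore determines $\beta$, $\omega$, and the products $\alpha_j\alpha_k$ and $\varphi_j\varphi_k$ for $j\ne k$.

Such products determine, up to sign, any vector $x$ with three nonzero entries. Indeed, suppose that $x_1x_2x_3\ne0$ and that $y_jy_k=x_jx_k$ for all $j\neq k$. Then

$$
y_1^2=\frac{(y_1y_2)(y_1y_3)}{y_2y_3}=x_1^2,\qquad y_k=\frac{x_1}{y_1}\,x_k\quad(k\neq1),
$$

so $y=\pm x$. The map $a_j\mapsto\alpha_j$ is odd and injective. Hence $a$ and $\varphi$ are each determined up to sign, and orientation fixes both signs.

Next, $b_j=\beta_j\sqrt{1+a_j^2}$ and $\lambda_j=\operatorname{Var}(\log T_j)-\varphi_j^2$. Finally, $\mathbb E(\log T_k\mid\eta_j)=\omega_k+\rho\alpha_j\varphi_k\eta_j$ gives

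$$
\operatorname{Cov}(R_j,\log T_k)=-\rho\,\alpha_j\varphi_k\,\phi(\beta_j).
$$

Any pair with $\alpha_j\varphi_k\ne0$ now determines $\rho$. ∎

## Appendix B. Proof of APN

### B.1 Required Assumptions

We restate the assumptions of Xu et al. (2025, Appendix D.1) in our notation. Let

$$
k_j(\theta)=\mathbb E_{\xi_0}\log\frac{P(R_j\mid\theta)}{P(R_j\mid\theta_0)} .
$$

**Assumption 1.** Uniformly in $j$ and in $\theta$ from any compact subset of $\mathbb R$, the probabilities $\Phi(a_j\theta+b_j)$ stay away from $0$ and $1$, and their first three derivatives in $\theta$ are bounded. Also $\sup_j\varphi_j^2/\lambda_j<\infty$.

**Assumption 2.** For $\theta\ne\theta_0$ and $\tau\ne\tau_0$ respectively,

$$
\limsup_{J\to\infty}\frac1J\sum_{j=1}^Jk_j(\theta)\le c_1(\theta)<0,\qquad
\limsup_{J\to\infty}\Big\{-\frac{D_J}{2J}(\tau-\tau_0)^2\Big\}\le c_2(\tau)<0 .
$$

The functions $c_1$ and $c_2$ stay away from zero outside each neighborhood of the true value.

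**Assumption 3.** The sums $D_J$ and $I_J(\theta_0)$ are positive, and $|\rho|<1$.

The original wording of Assumption 2 imposes both inequalities at every $\xi\ne\xi_0$. We read it coordinatewise, since the first sum vanishes at $\theta=\theta_0$. Nothing depends on this reading. Apart from $|\rho|<1$, we use only the bound on the probabilities in Assumption 1 and the first inequality of Assumption 2 at the single point $\theta_0+1$.

### B.2 Auxiliary Lemmas

Let $w=-(\log\Phi)''$ and $m=\phi/\Phi$. The first lemma collects classical facts about Mills' ratio (see Sampford, 1953).

**Lemma 1.** *We have $0<w<1$, the derivative $w'$ is bounded, and $w(u)\to1$ as $u\to-\infty$.*

*Proof.* Put

$$
K(u)=\log\frac{\Phi(u)}{\phi(u)}=\log\int_0^\infty e^{ut-t^2/2}\,dt .
$$

Then $K'$, $K''$ and $K'''$ are the mean, variance and third central moment of a variable $Y_u$ with density proportional to $e^{ut-t^2/2}$ on $t>0$. Differentiating the definition of $K$ gives $K'=u+m$ and $w=1-K''<1$. Since $m=e^{-K}$, we also have $w=-m'=mK'>0$.

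For $u\le-1$, the variable $|u|Y_u$ has unnormalized density $e^{-v-v^2/(2u^2)}$ on $v>0$. This lies between $e^{-v-v^2/2}$ and $e^{-v}$, so each moment of $|u|Y_u$ is bounded in $u\le -1$. Hence $1-w=K''\to0$ and $w'=-K'''\to0$ as $u\to-\infty$.

For $u\ge0$ we have $m\le2\phi(u)$, so $w'=m\{K''-(u+m)^2\}\to0$ as $u\to\infty$. Being continuous, $w'$ is bounded. ∎

Until the end of Section B.3, assume the hypotheses of Proposition 1 and drop the subscript $J$. Probabilities and expectations are taken under $\xi_0$. The letter $C$ denotes constants that depend only on $M$.

Differentiating $V$ twice gives

$$
\nabla^2V(\xi)=\Sigma^{-1}+\operatorname{diag}\big(H(\theta),D\big),\qquad
H(\theta)=\sum_ja_j^2\big\{R_jw(u_j)+(1-R_j)w(-u_j)\big\}. \tag{2}
$$

Thus $\nabla^2V\succeq\Sigma^{-1}$. The mode therefore exists and is unique, and it is continuous in the data by the implicit function theorem. The identity $w=m(u+m)$ gives

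$$
I(\theta)=\sum_ja_j^2\big\{\Phi(u_j)w(u_j)+\Phi(-u_j)w(-u_j)\big\},
$$

which confirms (1). By Lemma 1 and $|a_j|\le M$, on all of $\mathbb R$,

$$
0\le H\le A,\qquad 0\le I\le A,\qquad |H'|+|I'|\le CA. \tag{3}
$$

**Lemma 2 (Global curvature).** *There are a constant $c\in(0,1)$ depending only on $M$ and an event $\mathcal E$ with $P(\mathcal E^c)\le C/\sqrt A$ such that, on $\mathcal E$, we have $H(\theta)\ge cA$ for every $\theta\in\mathbb R$.*

*Proof.* Replacing $(R_j,a_j,b_j)$ by $(1-R_j,-a_j,-b_j)$ preserves the model, the hypotheses and $H$. So assume that every $a_j\ge0$. Let $S=\sum_ja_j^2R_j$, and let $\kappa=\inf_{u\le M}w(u)$, which is positive by Lemma 1.

If $\theta\le\theta_0$, then $u_j\le M$ for all $j$, so $H(\theta)\ge\kappa S$. If $\theta\ge\theta_0$, then $-u_j\le M$ for all $j$, so $H(\theta)\ge\kappa(A-S)$.

Put $p=\Phi(-M)$. Then $pA\le\mathbb ES\le(1-p)A$ and $\operatorname{Var}S\le\sum_ja_j^4\le M^2A$. By Markov's inequality, the event $\mathcal E=\{|S-\mathbb ES|\le pA/2\}$ fails with probability at most $2M/(p\sqrt A)$. On $\mathcal E$, both $S$ and $A-S$ are at least $pA/2$. Take $c=\kappa p/2$. ∎

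### B.3 Proof of Proposition 1

Let $Q=\Sigma^{-1}+\operatorname{diag}(A,D)$ and $r=(2+\xi_0^\top\Sigma^{-1}\xi_0)^{1/2}$. By (2) and Lemma 2, on $\mathcal E$,

$$
\nabla^2V(\xi)\succeq cQ\qquad\text{for all }\xi\in\mathbb R^2. \tag{4}
$$

**Step 1: the mode.** The gradient $g=\nabla V(\xi_0)$ is $\Sigma^{-1}\xi_0$ minus the likelihood score. The score has mean zero and covariance $\operatorname{diag}(I(\theta_0),D)\preceq Q$. Since also $Q^{-1}\preceq\Sigma$,

$$
\mathbb E\|g\|_{Q^{-1}}^2=\operatorname{tr}\big(Q^{-1}\operatorname{Cov}g\big)+\|\Sigma^{-1}\xi_0\|_{Q^{-1}}^2\le r^2 .
$$

On $\mathcal E$, inequality (4) and $\nabla V(\tilde\xi)=0$ give

$$
c\|\xi_0-\tilde\xi\|_Q^2\le g^\top(\xi_0-\tilde\xi)\le\|g\|_{Q^{-1}}\|\xi_0-\tilde\xi\|_Q .
$$

As $\sqrt A\,|\tilde\theta-\theta_0|\le\|\tilde\xi-\xi_0\|_Q$, it follows that

$$
\mathbb E\big[|\tilde\theta-\theta_0|\mathbf 1_{\mathcal E}\big]\le \frac{r}{c\sqrt A}. \tag{5}
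$$

**Step 2: observed and Fisher information.** Let $\Delta=|H(\tilde\theta)-I(\tilde\theta)|/A$. By (3),

$$
\Delta\le\frac{|H(\theta_0)-I(\theta_0)|}{A}+C|\tilde\theta-\theta_0| .
$$

The sum $H(\theta_0)$ has independent terms, mean $I(\theta_0)$, and variance at most $\sum_ja_j^4\le M^2A$. Together with (5), this gives

$$
\mathbb E[\Delta\mathbf 1_{\mathcal E}]\le Cr/\sqrt A. \tag{6}
$$

**Step 3: the two densities.** We claim that on $\mathcal E$,

$$
d_J\le C\big(\Delta+A^{-1/2}\big). \tag{7}
$$

Since $d_J\le1$, we may assume $\Delta\le c/2$. Then $I(\tilde\theta)\ge H(\tilde\theta)-\Delta A\ge cA/2$, so

$$
\tfrac c2\,Q\preceq\tilde{\mathcal I}(\tilde\xi)\preceq Q. \tag{8}
$$

Change variables to $x=Q^{1/2}(\xi-\tilde\xi)$, which preserves total variation distance. The posterior and its normal approximation have densities proportional to $e^{-W(x)}$ and $e^{-G(x)}$, where

$$
W(x)=V(\xi)-V(\tilde\xi),\qquad G(x)=\tfrac12(\xi-\tilde\xi)^\top\tilde{\mathcal I}(\tilde\xi)(\xi-\tilde\xi).
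$$

By Taylor's theorem, $W(x)=\frac12(\xi-\tilde\xi)^\top\nabla^2V(\xi^*)(\xi-\tilde\xi)$ for some $\xi^*=(\theta^*,\tau^*)^\top$ on the segment from $\tilde\xi$ to $\xi$. So (4) and (8) show that $W$ and $G$ are both at least $c|x|^2/4$.

The matrices (1) and (2) differ only in their first diagonal entry. Writing $t=\theta-\tilde\theta$, and using (3) and $At^2\le|x|^2$, we get

$$
|W-G|=\tfrac12\big|H(\theta^*)-I(\tilde\theta)\big|\,t^2\le(\Delta+C|t|)At^2\le\Delta|x|^2+CA^{-1/2}|x|^3 .
$$

Since $|e^{-W}-e^{-G}|\le|W-G|\,e^{-\min(W,G)}$, integration over the whole plane yields

$$
\delta:=\int\big|e^{-W}-e^{-G}\big|\,dx\le\int\big(\Delta|x|^2+CA^{-1/2}|x|^3\big)e^{-c|x|^2/4}\,dx\le C\big(\Delta+A^{-1/2}\big).
$$

Let $Z_W=\int e^{-W}dx$ and $Z_G=\int e^{-G}dx$. Then $|Z_W-Z_G|\le\delta$. Also $G\le|x|^2/2$ by (8), so $Z_G\ge2\pi$. Hence

$$
2d_J=\int\Big|\frac{e^{-W}}{Z_W}-\frac{e^{-G}}{Z_G}\Big|\,dx\le\frac{|Z_G-Z_W|+\delta}{Z_G}\le\frac{\delta}{\pi},
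$$

which proves (7).

Combining (6), (7) and Lemma 2, and using $r\ge1$,

$$
\mathbb Ed_J\le P(\mathcal E^c)+C\,\mathbb E[\Delta\mathbf 1_{\mathcal E}]+CA^{-1/2}\le Cr/\sqrt A .\qquad∎
$$

### B.4 Proof of Theorem 2

By Assumption 1, the sequences $a_j\theta_0+b_j$ and $a_j(\theta_0+1)+b_j$ are bounded. Hence $(a_j)$ and $(b_j)$ are bounded.

Next, $k_j(\theta_0)=k_j'(\theta_0)=0$, and $k_j''\ge-a_j^2$ because $w<1$. Thus $k_j(\theta_0+1)\ge-a_j^2/2$, and Assumption 2 gives

$$
\liminf_{J\to\infty}A_J/J\ge-2c_1(\theta_0+1)>0 .
$$

Proposition 1 now yields $\mathbb E_{\xi_0}d_J=O(J^{-1/2})$.

Neither the boundedness of $(a_j)$ and $(b_j)$ nor the growth of $A_J$ involves $\xi_0$. So $\mathbb E_{\xi_0}d_J\to0$ for every $\xi_0\in\mathbb R^2$. Since $0\le d_J\le1$, dominated convergence gives $\int\mathbb E_{\xi_0}d_J\,\mathcal G(d\xi_0)\to0$ for every $\mathcal G$. In both the fixed and the random case, Markov's inequality gives convergence in probability. ∎
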